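\documentclass{article}
\usepackage[authoryear]{natbib}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[hidelinks]{hyperref}
\usepackage[a4paper,margin=2.4cm]{geometry}

\theoremstyle{definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\I}{\mathcal{I}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\caaf}{\mathrm{AF}_{\mathrm{ca}}}

\title{Lower Bounds on the Size of Linear Formulations\\ for the Colored Bin Packing Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how the number of colors affects the size of linear programs for the Colored Bin Packing Problem, where neighboring items in a bin must have different colors. For capacity $L$ and $Q\ge2$ colors, Borges, Schouery and Miyazawa gave an arc flow model of size $O(L^2Q)$ whose relaxation attains the set-partition bound. We consider all linear programs that attain this bound, accept all $LQ$ item types, and contain the demands only in their right-hand side. First, we prove that such a program has size $\Omega(L^2Q)$ if it is invariant under permutations of the colors. The arc flow model is invariant, so its size is optimal in this class up to a constant factor. Second, without any symmetry assumption, we prove the lower bound $\Omega(LQ+L^2\log k/\log\log 2k)$, where $k=\min\{L,Q\}$. An elementary construction shows that this is tight up to the factor $\log\log 2k$. Neither bound depends on a complexity assumption.
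\end{abstract}

\section{Introduction}

In the \textit{Colored Bin Packing Problem} (CBPP), every item has a length, a demand and one of $Q$ colors. The items must be packed into as few bins of capacity $L$ as possible, and the contents of each bin must admit an order in which neighbors differ in color.

The standard lower bound on the number of bins comes from the relaxation of the set-partition model, which has a variable for each way of filling a bin. \citet{borges} obtained this bound with two pseudo-polynomial models. The first has a layer of vertices for each color and $O(L^2Q^2)$ arcs. The second, the \textit{color-alternating arc flow} formulation $\caaf$, replaces the layers with local inequalities and has $O(L^2Q)$ arcs. One factor of $Q$ thus disappears with no loss in the bound. We ask how much of the remaining factor can be removed, by any linear program.

\subsection{Previous Works}

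The problem with two colors is due to \citet{balogh}, and the general problem to \citet{dosa}. Besides the arc flow models, \citet{borges} gave two set-partition models and a description of feasible bins that does not refer to the order of the items. Later, \citet{silva} designed heuristics, and \citet{boyer} a branch-and-price algorithm. The pricing problem was studied by \citet{ciccarelli}, who gave dynamic programs, and by \citet{furini}, who gave approximation schemes. We know of no published lower bound on the size of formulations for the CBPP in terms of $L$ and $Q$. Counting dimensions gives only $LQ$.

\subsection{Related Works}

Without colors, the arc flow model of \citet{carvalho} attains the bound of \citet{gilmore} with $O(L^2)$ variables; see \citet{lima} for a survey. \citet{pokutta} and \citet{avis} proved that knapsack polytopes can require linear programs of size superpolynomial in the number of items. Their instances have very large capacities and no colors.

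Our starting point is the connection, due to \citet{yannakakis}, between linear formulations and nonnegative factorizations of slacks. He also began the study of symmetric formulations. \citet{kaibel} showed that requiring symmetry can increase the size, and the permutahedron is a case in which both optimal sizes are known \citep{goemans,pashkovich}.

We borrow several other classical ideas. Cyclic groups and fractional parts as a source of valid inequalities go back to \citet{gomory}. Random dilates of the middle third of a cyclic group were used by \citet{erdos} to find sum-free sets, and second moment estimates for dilates appear in \citet{alonperes}. The volume argument in Lemma~\ref{lem:dimension} extends the standard proof that a perturbed identity matrix has at least logarithmic rank \citep[see][]{alon}.

\subsection{Our Contributions}

Our results concern linear programs for the full set of $LQ$ item types, with the demands only in the right-hand side, whose value is the set-partition bound up to an additive term independent of the demands. Section~\ref{sec:prelim} defines them. In Section~\ref{sec:generating}, we turn such a program into a family of nonnegative functions on a cyclic grid, each supported on one line of the grid.

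In Section~\ref{sec:symmetric}, we prove that the programs that treat all colors alike have minimum size $\Theta(L^2Q)$. Among them, $\caaf$ can be improved by at most a constant factor.

In Section~\ref{sec:general}, we remove the symmetry assumption and prove the lower bound
\[
\Omega\Big(LQ+L^2\,\frac{\log k}{\log\log 2k}\Big),\qquad k=\min\{L,Q\}.
\]
In particular, size $O(L^2+LQ)$ is impossible: the colors cannot be handled by adding a few variables per item type to the uncolored model. For comparison, we describe a simple formulation of size $O(LQ+L^2\log k)$. Section~\ref{sec:conclusion} discusses what remains open.

\section{Preliminaries}\label{sec:prelim}

We write $[n]=\{1,\dots,n\}$ and use $\log$ for the binary logarithm. Constants in asymptotic notation are absolute unless stated otherwise, and we do not optimize them.

\paragraph{Patterns.} Let $L,Q\ge2$, and let $\I=[L]\times[Q]$ be the set of item types, each given by a length and a color. A multiset of items can be ordered with no two neighbors of the same color if and only if no color outnumbers all the others together by more than one \citep[Theorem~1]{borges}. A \textit{pattern} is such a multiset of total length at most $L$, viewed as a vector $P\in\Z_{\ge0}^{\I}$. It is \textit{full} if its total length is $L$. Note that three items satisfy the color condition exactly when their colors are not all equal. The \textit{set-partition bound} of a demand vector $d$ is
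\[
\LP(d)=\min\Big\{\sum_P\lambda_P:\ \sum_P\lambda_PP=d,\ \lambda\ge0\Big\}.
\]

\begin{definition}\label{def:formulation}
A \textit{formulation} of \textit{size} $t$ is a linear program
\[
F(d)=\min\{c\cdot\xi:\ A\xi=b,\ D\xi=d,\ \xi\in\R^t_{\ge0}\},
\]
where the real data $A,b,c,D$ do not depend on $d\in\R^\I$, and $D$ has nonnegative entries.
\begin{itemize}
\item It is \textit{strong} if $|F(d)-\LP(d)|$ is bounded over all positive integer vectors $d$. The bound may depend on $L$, $Q$ and the formulation.
\item It is \textit{color-symmetric} if for each permutation $\sigma$ of the colors there is a permutation $\tau$ of the variables such that $A\xi=b$ implies $A\tau\xi=b$, $c\cdot\tau\xi=c\cdot\xi$ and $D\tau\xi=\sigma D\xi$.
\end{itemize}
\end{definition}

A bounded linear program with $s$ inequalities and with the demands in its right-hand side can be written in this form with size $s+LQ$. One adds slack variables and copies of the demands, eliminates the free variables, and drops a constant from the objective.

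Rounding down a basic solution for $\LP(d)$ leaves at most $L^2Q$ items unpacked, so the integer optimum is at most $\LP(d)+L^2Q$. Hence every formulation whose value lies between $\LP(d)$ and the integer optimum is strong. In a strong formulation the image of $D$ contains all positive integer vectors, and so
\begin{equation}\label{eq:trivial}
t\ge LQ.
\end{equation}

\paragraph{Color-alternating arc flow.} The graph of $\caaf$ has vertices $0,\dots,L$, an arc of color $q$ from $i$ to $j$ for the item $(j-i,q)$, and loss-arcs into $L$. The model minimizes the flow from $0$ to $L$ subject to the demands. At each inner vertex, the flow entering with color $q$ may not exceed the flow leaving on arcs that do not have color $q$. Given flow conservation, these are Hall's conditions for pairing the entering flow with leaving flow of a different color. Thus feasible flows decompose into color-alternating paths, and the relaxation has value $\LP(d)$ \citep[Section~3.3]{borges}. With slack variables, it is a strong color-symmetric formulation of size $O(L^2Q)$.

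\paragraph{Residues.} For a prime $p$ and $x\in\Z_p$, let $\bar x\in\{0,\dots,p-1\}$ be its representative, and let $\|x\|=\min\{\bar x,p-\bar x\}/p$. Both lower bounds use the following estimate.

\begin{lemma}\label{lem:dilation}
For $0<\delta\le1/4$ there is a function $g_\delta\colon\Z_p\to[0,1/\delta]$ with mean $1$ that vanishes whenever $\|x\|\ge\delta$ and has the following property. For all $\zeta\in\Z_p$, distinct $x_1,\dots,x_s\in\Z_p$ and real $c_1,\dots,c_s$, if $\lambda$ is uniform in $\Z_p$, then
\[
\E\Big(\sum_jc_j\big(g_\delta(\zeta+\lambda x_j)-1\big)\Big)^2\le\delta^{-2}\sum_jc_j^2.
\]
\end{lemma}

\begin{proof}
Let $n=\lceil\delta p\rceil$, and let $g_\delta(x)$ be $p/n^2$ times the number of pairs $(i,i')\in[n]^2$ with $i-i'\equiv x$. Its range, mean and support are as claimed. For a primitive $p$-th root of unity $\omega$, we have $g_\delta(x)=\sum_{m\in\Z_p}\gamma_m\omega^{mx}$, where $\gamma_m=|\sum_{i\in[n]}\omega^{mi}|^2/n^2\ge0$. Here $\gamma_0=1$ and $\sum_m\gamma_m=g_\delta(0)\le1/\delta$. For each $m\ne0$, orthogonality gives $\E|\sum_jc_j\omega^{m(\zeta+\lambda x_j)}|^2=\sum_jc_j^2$. The triangle inequality for the $L^2$ norm finishes the proof.
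\end{proof}

\section{From Formulations to Generating Sets}\label{sec:generating}

In this section, we replace formulations with a simpler object that records only what happens on full patterns of three items.

\subsection{Three-Item Patterns}

Let $p$ be a prime. A \textit{cell} is a triple of \textit{labels} $e=(x,y,z)\in\Z_p^3$ with $x+y+z=0$. The cells with a given first, second or third label form a \textit{row}, a \textit{column} or a \textit{diagonal}, respectively. All three are called \textit{lines}. An \textit{entry} is a triple $(e,q,q')$, where $e$ is a cell and $q\ne q'$ are colors.

\begin{definition}
A \textit{weighting} $\psi$ consists of three functions $\psi_1,\psi_2,\psi_3\colon\Z_p\times[Q]\to\R$ such that
\begin{equation}\label{eq:weighting}
\psi_1(x,q_1)+\psi_2(y,q_2)+\psi_3(z,q_3)\ge0
\end{equation}
for every cell $(x,y,z)$ and all colors $q_1,q_2,q_3$ that are not all equal. Its \textit{slack} is the function on entries given by
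\[
S_\psi\big((x,y,z),q,q'\big)=\psi_1(x,q)+\psi_2(y,q')+\psi_3(z,q').
\]
A \textit{$(p,Q)$-generating set} is a finite set $\U$ of nonnegative functions on entries, called \textit{terms}, such that every slack is a nonnegative combination of terms.
\end{definition}

We always discard terms that are identically zero. Let $C(u)$ be the set of cells at which the term $u$ has a nonzero entry. We call $\U$ \textit{flat} if each $C(u)$ lies in a line, and \textit{symmetric} if $\U$ is closed under permutations of the colors. A term is \textit{used} in a combination if its coefficient is positive. A term used for $S_\psi$ vanishes wherever $S_\psi$ does.

\begin{lemma}\label{lem:factor}
If $L\ge12p$, then a strong formulation of size $t$ yields a $(p,Q)$-generating set with at most $t$ terms. This set is symmetric if the formulation is color-symmetric.
\end{lemma}

\begin{proof}
Let $\mathcal K=\{\xi\ge0:A\xi=0\}$. In this proof, $O(1)$ denotes a quantity that stays bounded as the integer $n$ grows.

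First, we lift each full pattern $P$ to $\mathcal K$. Since $n\le\LP(\mathbf 1+nP)\le n+LQ$, we have $F(\mathbf 1+nP)=n+O(1)$. The finitely generated cone $\{(A\xi,D\xi,c\cdot\xi):\xi\ge0\}$ is closed and contains $\frac1n(b,\mathbf 1+nP,F(\mathbf 1+nP))$, so it contains the limit $(0,P,1)$. Let $\xi^P$ be the unique point of minimum Euclidean norm in
\[
\{\xi\in\mathcal K:\ D\xi=P,\ c\cdot\xi=1\}.
\]
In the color-symmetric case, subtracting two solutions of $A\xi=b$ shows that $\tau$ maps this set onto the corresponding set for $\sigma P$. Therefore $\xi^{\sigma P}=\tau\xi^P$.

Next, let $\pi\in\R^\I$ satisfy $\pi\cdot P\le1$ for all patterns, so that $\LP(d)\ge\pi\cdot d$. Take $\xi\in\mathcal K$ and a solution $\xi^0$ for the demand $\mathbf 1$, and let $d_n=\mathbf 1+nD\xi$. By duality, $F$ is a maximum of finitely many affine functions on the set of feasible demands, so it is Lipschitz there. Thus
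\[
c\cdot(\xi^0+n\xi)\ge F(d_n)\ge F(\lceil d_n\rceil)-O(1)\ge\pi\cdot d_n-O(1).
\]
It follows that $c\cdot\xi\ge\pi\cdot D\xi$ on $\mathcal K$. By Farkas' lemma, there is $v\ge0$ with $c\cdot\xi-\pi\cdot D\xi=v\cdot\xi$ whenever $A\xi=0$. In particular,
\begin{equation}\label{eq:farkas}
1-\pi\cdot P=v\cdot\xi^P\qquad\text{for every full pattern }P.
\end{equation}

Associate with the entry $((x,y,z),q,q')$ the full pattern with items
\[
(p+\bar x,\,q),\qquad(3p+\bar y,\,q'),\qquad(L-4p-\bar x-\bar y,\,q').
\]
Our terms are the $t$ coordinates of $\xi^P$, as functions of the entry. They form a symmetric set if the formulation is color-symmetric.

To see that they generate all slacks, let $\psi$ be a weighting with values in $[-\mu,\mu]$. Define $\varphi\in\R^\I$ by
\begin{align*}
\varphi(p+\bar x,q)&=\psi_1(x,q)+4\mu,\\
\varphi(3p+\bar y,q)&=\psi_2(y,q)+4\mu,\\
\varphi(L-4p-s,q)&=\psi_3(-s,q)-8\mu\qquad(0\le s\le2p-2),
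\end{align*}
and $\varphi=9\mu$ on all remaining items. We claim that $\varphi\cdot P\ge0$ for every full pattern $P$. Only items of the third kind can have a negative value. They are longer than $L/2$, so we may assume that $P$ has exactly one of them. Its value is at least $-9\mu$, which is compensated by one of the remaining items, or by three items of the first two kinds. Otherwise, the rest of $P$ consists of at most two items of the first two kinds, with total length in $[4p,6p-2]$. This forces one item of each kind and $s=\bar x+\bar y$, and then \eqref{eq:weighting} applies.

Hence $\pi(l,q)=l/L-\varepsilon\varphi(l,q)$ satisfies $\pi\cdot P\le1$ for all full patterns, and also for the other patterns when $\varepsilon>0$ is small. On the pattern of an entry, $1-\pi\cdot P$ equals $\varepsilon S_\psi$. Equation~\eqref{eq:farkas} gives the required combination.
\end{proof}

\subsection{Reduction to Lines}

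A \textit{relabeling} is a map $(x,y,z)\mapsto(\lambda x+\mu,\lambda y+\nu,\lambda z-\mu-\nu)$ with $\lambda\ne0$. Relabelings preserve lines, weightings and generating sets. A uniformly random relabeling sends two distinct labels in the same coordinate to a uniformly random pair of distinct labels. Their values under any $h\colon\Z_p\to\R$ thus have nonpositive covariance. So, if $x'_1,\dots,x'_s$ are the images of distinct labels in one coordinate, then
\begin{equation}\label{eq:variance}
\operatorname{Var}\sum_jh(x'_j)\le s\operatorname{Var}h.
\end{equation}

\begin{lemma}\label{lem:flat}
Let $p'\ge3$ and $p\ge200p'$ be primes. A $(p,Q)$-generating set with $t$ terms yields a flat $(p',Q)$-generating set with at most $432t$ terms. The construction preserves symmetry.
\end{lemma}

\begin{proof}
Let $n=2p'$. Call a label $x\in\Z_p$ \textit{inner} if $\|x\|\le n/p$, \textit{outer} if $\|x\|>2n/p$, and \textit{intermediate} otherwise. Let $T$ be the set of cells with three outer labels and $\bar x+\bar y+\bar z=p$.

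For each term $u$, choose a maximal subset of $C(u)$ with no two cells on a common line, and let $s_u$ be its size. We make the choice depend only on $C(u)$. The $3s_u$ lines through the chosen cells cover $C(u)$.

Let $h(x)=\bar x/p$ for outer labels and $h(x)=2$ otherwise. Then $h(x)+h(y)+h(z)\ge2$ for each cell outside $T$. Moreover, $\operatorname{Var}h\le1$ and $\E h\le1/2+2(4n+1)/p\le7/12$. Apply a random relabeling, and sum $h$ over all labels of the chosen cells of $u$. The sum has mean at most $7s_u/4$ and, by \eqref{eq:variance}, standard deviation at most $3\sqrt{s_u}$. It is at least $2s_u$ if $C(u)$ misses $T$. By Chebyshev's inequality, this happens with probability at most $144/s_u$. We may therefore fix a relabeling for which
\begin{equation}\label{eq:lines}
\sum_{u:\ C(u)\cap T=\emptyset}3s_u\le432t.
\end{equation}

Now let $\psi'$ be a weighting modulo $p'$, scaled to have values in $[-1/6,1/6]$. View inner labels as integers in $[-n,n]$, and define
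\[
\psi_i(x,q)=\begin{cases}
\psi'_i(x\bmod p',q)&\text{if $x$ is inner},\\
1&\text{if $x$ is intermediate},\\
\bar x/p-1/3&\text{if $x$ is outer}.
\end{cases}
\]
All values are at least $-1/3$, so \eqref{eq:weighting} holds for cells with an intermediate label. Consider any other cell. If two labels are inner, then so is the third, the three sum to zero as integers, and \eqref{eq:weighting} is inherited from $\psi'$. If exactly one is inner, then the representatives of the other two sum to at least $p-n$, and the total is at least $1-1/100-2/3-1/6>0$. If all are outer, the total is $0$ on $T$ and $1$ elsewhere. So $\psi$ is a weighting whose slack vanishes on $T$, and only the terms counted in \eqref{eq:lines} can be used for it.

Identify each cell $(x,y,z)$ modulo $p'$ with the cell $(\bar x,\bar y,-\bar x-\bar y)$ modulo $p$, whose labels are inner. On these cells $S_\psi=S_{\psi'}$, and two of them that share a line modulo $p$ also share one modulo $p'$. Restrict each term counted in \eqref{eq:lines} to these cells, and split it into at most $3s_u$ terms by assigning each of its cells to one of its covering lines. The result is a flat generating set. We make the assignments depend only on $C(u)$, so the construction commutes with permutations of the colors.
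\end{proof}

Lemmas~\ref{lem:factor} and~\ref{lem:flat}, with two applications of Bertrand's postulate, give the following.

\begin{corollary}\label{cor:flat}
For sufficiently large $L$, a strong formulation of size $t$ yields a flat $(p,Q)$-generating set with at most $432t$ terms, for a prime $p$ with $L/9600\le p\le L$. The set is symmetric if the formulation is color-symmetric.
\end{corollary}

\section{Color-Symmetric Formulations}\label{sec:symmetric}

In this section, we show that each cell requires, on average, $\Omega(Q)$ terms of a symmetric generating set. Throughout, $p$ is a sufficiently large prime. For a color $f$, let $\chi_f(q)$ be $0$ if $q=f$ and $1$ otherwise. Define
\[
J=\{x:5/12<\bar x/p<7/12\},\qquad J'=\{x:1/3<\bar x/p<2/3\}\setminus J.
\]
Both sets are closed under negation, and no three elements of $J\cup J'$ sum to zero.

Given a cell $e=(e_1,e_2,e_3)$ and $\lambda\ne0$, the \textit{position} of a label $x$ in coordinate $i$ is $\lambda(x-e_i)$. The three positions of a cell sum to zero. The \textit{$\lambda$-star} of $e$ consists of the cells in its row whose second position is in $J$, and the cells in its column or diagonal whose first position is in $J'$.

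\begin{lemma}\label{lem:star}
Let $C$ be a set of cells in a line, and let $\lambda\ne0$ be uniformly random. The expected number of cells $e\in C$ whose $\lambda$-star misses $C$ is at most $901$.
\end{lemma}

\begin{proof}
We may assume that $s=|C|-1\ge900$. Fix $e\in C$. If its star misses $C$, then $\lambda x_1,\dots,\lambda x_s$ all avoid $J$ (for a row) or $J'$ (for another line), where the $x_j$ are distinct differences of labels. Both $J$ and $J'$ contain a translate of the support of $g_{1/30}$. By Lemma~\ref{lem:dilation} with all $c_j=1$ and Markov's inequality, this event has probability at most $900/s$ for $\lambda$ uniform in $\Z_p$. The event includes $\lambda=0$, so the bound also holds for uniform nonzero $\lambda$. Finally, $(s+1)\cdot900/s\le901$.
\end{proof}

For a term $u$ and a color $f$, let $C_f(u)$ be the set of cells $e$ with $u(e,q,f)>0$ for some $q$.

\begin{lemma}\label{lem:witness}
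For each cell $e$ and each $\lambda\ne0$, every $(p,Q)$-generating set has a term $u$ such that $u(e,2,1)>0$, $u(e,1,q')=0$ for all $q'\ne1$, and $C_1(u)$ misses the $\lambda$-star of $e$.
\end{lemma}

\begin{proof}
Define $\psi$ according to the position of the label:
\[
\begin{array}{c|cccc}
\text{position}&0&J&J'&\text{other}\\\hline
\psi_1(\cdot,q)&\chi_1(q)&1&0&1\\
\psi_2(\cdot,q),\ \psi_3(\cdot,q)&0&\chi_1(q)-\frac12&0&1
\end{array}
\]
A cell can violate \eqref{eq:weighting} only if its second or third position is in $J$ and none of its labels has the constant value $1$. Its positions cannot all be in $J\cup J'$. So one is $0$, and the other two are opposite and lie in $J$. The zero must then be the first position. The total is $\chi_1(q_1)+\chi_1(q_2)+\chi_1(q_3)-1$, which is nonnegative unless all three colors equal $1$. Thus $\psi$ is a weighting.

We have $S_\psi(e,2,1)=1$ and $S_\psi(e,1,q')=0$. Also, $S_\psi(e',q,1)=0$ for every $q\ne1$ and every cell $e'$ of the star. Any used term that is positive at $(e,2,1)$ has the stated properties.
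\end{proof}

\begin{lemma}\label{lem:symmetric}
Every symmetric flat $(p,Q)$-generating set $\U$ has at least $p^2Q/1802$ terms.
\end{lemma}

\begin{proof}
For a term $u$, consider the group of color permutations that fix $u$, and let $o(u)$ be its number of orbits on $[Q]$. This number is constant on each orbit $\mathcal O$ of terms, so we also write $o(\mathcal O)$. The term in Lemma~\ref{lem:witness} has $o(u)\ge2$, because no permutation that sends $2$ to $1$ fixes it.

Let $u\in\mathcal O$ and $o=o(u)\ge2$. The stabilizer of $u$ lies in a product of $o$ symmetric groups, so its order is at most $(Q-o+1)!$. Hence
\[
|\mathcal O|\ge Q(Q-1)\cdots(Q-o+2)\ge Qo/2.
\]
On the other hand, the sets $C_1(u')$ with $u'\in\mathcal O$ are the sets $C_f(u)$ with $f\in[Q]$. At most $o$ of them are distinct, and each lies in a line.

By Lemma~\ref{lem:witness}, for every $\lambda\ne0$, each of the $p^2$ cells belongs to such a set that misses its $\lambda$-star. Averaging over $\lambda$ and applying Lemma~\ref{lem:star}, we obtain
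\[
p^2\le901\sum_{\mathcal O:\ o(\mathcal O)\ge2}o(\mathcal O)\le\frac{1802\,|\U|}{Q}.\qedhere
\]
\end{proof}

We combine Lemma~\ref{lem:symmetric} with Corollary~\ref{cor:flat} when $L$ is large, and use \eqref{eq:trivial} when $L$ is bounded. This proves our first result.

\begin{theorem}\label{thm:symmetric}
For all $L,Q\ge2$, every strong color-symmetric formulation has size $\Omega(L^2Q)$. Thus the relaxation of $\caaf$ has minimum size among these formulations, up to an absolute constant factor.
\end{theorem}

\section{Arbitrary Formulations}\label{sec:general}

Without symmetry, one term no longer brings a whole orbit with it, and we use the values of the terms as well as their supports. The plan is to fix part of a row and to work in a vector space spanned mostly by terms that meet it. By averaging over random weightings, we find in this space $Q$ well separated vectors for each cell, all of them small on the other cells. Each cell then contributes $\Omega(\log Q)$ dimensions.

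\subsection{A Dimension Bound}

We begin with the last step of this plan.

\begin{lemma}\label{lem:dimension}
Let $Q\ge256$ and $\varepsilon=1/(400\ln Q)$. Let $V$ be a vector space of real functions on the entries of a nonempty set $N$ of cells. Suppose that there are $M^{e,f}\in V$, for $e\in N$ and $f\in[Q]$, such that for all $e\in N$, $f\in[Q]$ and $q\ne q'$:
\begin{enumerate}
\item[(a)] $|M^{e,f}(e,q,q')|\le2$;
\item[(b)] $M^{e,q'}(e,q,q')-M^{e,q}(e,q,q')\ge1/2$;
\item[(c)] $\sum_{e'\in N\setminus\{e\}}M^{e',f}(e,q,q')^2\le\varepsilon^2$.
\end{enumerate}
Then $\dim V\ge|N|\ln Q/17$.
\end{lemma}

\begin{proof}
Let $m=|N|$, and use the norm $\|w\|_*=\sum_{e\in N}\max_{q\ne q'}|w(e,q,q')|$. Put $\widetilde M^{e,f}=M^{e,f}-\frac1Q\sum_{f'}M^{e,f'}$. For a coloring $\kappa\colon N\to[Q]$, write
\[
\sum_{e\in N}\widetilde M^{e,\kappa(e)}=G_\kappa+H_\kappa,\qquad\text{where}\quad G_\kappa(e,q,q')=\widetilde M^{e,\kappa(e)}(e,q,q').
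\]
The left-hand side is in $V$. By (a), $\|G_\kappa\|_*\le4m$. By (b), $\|G_\kappa-G_{\kappa'}\|_*$ is at least half the Hamming distance between $\kappa$ and $\kappa'$.

Let $\kappa$ be uniformly random. By (c), each entry $X$ of $H_\kappa$ is a sum of independent centered variables of absolute value at most $2\varepsilon$ and total variance at most $\varepsilon^2$. Since $\exp(x)\le1+x+x^2$ for $|x|\le1$, we get $\E\exp(\pm X/(2\varepsilon))\le\exp(1/4)$. Jensen's inequality now gives, for each cell $e$,
\[
\E\max_{q\ne q'}|H_\kappa(e,q,q')|\le2\varepsilon\big(\ln(2Q^2)+1/4\big)\le1/50.
\]
Thus at least half of the colorings have $\|H_\kappa\|_*\le m/25$.

A Hamming ball of radius $m/2$ has at most $2^mQ^{m/2}$ points. So we can greedily choose at least $Q^{m/2}/2^{m+1}\ge Q^{m/4}$ of these colorings at pairwise distance at least $m/2$. The corresponding vectors $G_\kappa+H_\kappa$ have norm at most $5m$, and their pairwise distances are at least $m/4-2m/25>m/6$. The balls of radius $m/12$ around them in $V$ are disjoint and lie in a ball of radius $61m/12$. Comparing volumes yields $Q^{m/4}\le61^{\dim V}$, and $4\ln61<17$.
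\end{proof}

\subsection{Choosing a Window}\label{sec:window}

In Lemmas~\ref{lem:window} and~\ref{lem:vectors}, $p$ is a sufficiently large prime, $256\le Q\le\sqrt p$, and $\U$ is a flat $(p,Q)$-generating set with $t\le p^2\ln Q$ terms. Let $r$ be the least multiple of $64$ with $2^r\ge800\ln Q$, so that $r=O(\log\log Q)$. Set
\[
\delta=2^{-20},\qquad B=2^{265},\qquad n=\lfloor p/(8r)\rfloor\ge p/(16r).
\]
Consider the following intervals of row labels:
\[
X_a=[(2a-2)n,(2a-1)n)\quad(a\in[r]),\qquad X_0=[2rn,3rn),\qquad X_*=[4rn,7rn).
\]
Labels from different intervals are at cyclic distance at least $n$.

Call a term $u$ with $s=|C(u)|$ cells \textit{spread} if
\begin{itemize}
\item $s\ge Br$ and $C(u)$ lies in a column or a diagonal;
\item some cell of $C(u)$ has its row in $X_0$; and
\item for at least $7r/8$ indices $a\in[r]$, at least $s/(32r)$ cells of $C(u)$ have their row in $X_a$.
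\end{itemize}
For such a term, let $\beta(u)=(32r/(\delta s))^{r/8}$. For a cell $e$, let $\beta(e)$ be the sum of $\beta(u)$ over the spread terms with $e\in C(u)$. A \textit{window} is a set of cells $\{(i,y,-i-y):y\in Y\}$, where $i\in X_*$ and $Y$ is a cyclic interval of $n$ labels.

\begin{lemma}\label{lem:window}
After a suitable relabeling of $\U$, there is a window that meets at most $21Brtn/p^2$ terms that are not spread, and in which at least $n/2$ cells have $\beta(e)\le2^{-24r}$.
\end{lemma}

\begin{proof}
Apply a random relabeling, and consider a term whose $s$ cells are not contained in a row. These cells lie in distinct rows. For $a\in[r]$, the number of them with row in $X_a$ has mean at least $s/(16r)$, and by \eqref{eq:variance} its variance is at most its mean. So it is below $s/(32r)$ with probability at most $64r/s$. By Markov's inequality, this happens for more than $r/8$ indices with probability at most $512r/s$. Similarly, the term misses $X_0$ with probability at most $16/s$. Hence it fails to be spread with probability at most $Br/s$, a bound that is trivial if $s<Br$. Fix a relabeling for which the terms that are neither spread nor contained in a row have $\sum|C(u)|\le Brt$.

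Choose a window uniformly at random. As $|X_*|\ge p/6$, it contains a given cell with probability at most $6n/p^2$, and it lies in a given row with probability at most $6/p\le96rn/p^2$. Therefore the expected number of terms that meet it and are not spread is at most $7Brtn/p^2$.

A spread term with $s$ cells satisfies $s\beta(u)\le Br(2^{25}/B)^{r/8}=Br2^{-30r}$. Since $t\le2^rp^2$, the expected sum of $\beta(e)$ over the window is at most $6Brn2^{-29r}$. By Markov's inequality, some window exceeds neither of these two bounds by more than a factor of three. For $r\ge64$ we have $18Brn2^{-29r}\le(n/2)2^{-24r}$, and the lemma follows.
\end{proof}

\subsection{Random Weightings}

Fix the relabeling and the window of Lemma~\ref{lem:window}. Let $N$ be the set of its cells with $\beta(e)\le2^{-24r}$. Let $V$ be the space spanned by the restrictions, to the entries of $N$, of the terms that are not spread and of the $Q$ functions $(e,q,q')\mapsto\chi_f(q)$. Then
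\begin{equation}\label{eq:dimV}
|N|\ge n/2\qquad\text{and}\qquad\dim V\le Q+21Brtn/p^2.
\end{equation}

\begin{lemma}\label{lem:vectors}
The space $V$ contains vectors that satisfy conditions (a)--(c) of Lemma~\ref{lem:dimension}.
\end{lemma}

\begin{proof}
Let $i$ be the row of the window, $Y$ its set of columns and $Z=-i-Y$ its set of diagonals. For $0\le a\le r$, let $Y_a=-Z-X_a$. Two elements of $Z$ are at cyclic distance less than $n$, so $Y,Y_0,Y_1,\dots,Y_r$ are pairwise disjoint.

\medskip\noindent\textit{The weightings.} Choose $\lambda_a,\mu_a,\theta_a\in\Z_p$, for $a\in[r]$, uniformly and independently.
\begin{itemize}
\item A cell $(i,y,z)$ of the window is \textit{special} if $\|\lambda_az+\theta_a\|\le\delta$ for all $a\in[r]$. Its column $y$ and its diagonal $z$ are then also called special.
\item A row $x$ is \textit{open} if $x\in X_0$, or if $x\in X_a$ and $\|\lambda_ax+\mu_a\|\le\delta$ for some $a\in[r]$.
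\item A column $y$ is \textit{open} if it is in $Y$ and is not special, or if $y\in Y_a$ and $\|\lambda_ay-\mu_a-\theta_a\|>2\delta$ for some $a\in[r]$.
\end{itemize}
Every cell $(x,y,z)$ satisfies
\begin{equation}\label{eq:sumzero}
(\lambda_ax+\mu_a)+(\lambda_ay-\mu_a-\theta_a)+(\lambda_az+\theta_a)=0.
\end{equation}
Suppose that a cell has a special diagonal and an open row $x\in X_a$. Its column is in $Y_a$, so it is not special. It is not open either, by disjointness if $a=0$ and by \eqref{eq:sumzero} if $a\ge1$.

For each color $f$, define
\[
\psi^f_1(x,q)=\begin{cases}\chi_f(q)&x=i,\\0&x\text{ open},\\1&\text{otherwise},\end{cases}
\qquad
\psi^f_2(y,q)=\begin{cases}\chi_f(q)&y\text{ special},\\0&y\text{ open},\\1&\text{otherwise},\end{cases}
\]
and let $\psi^f_3(z,q)$ be $\chi_f(q)-1$ if $z$ is special and $0$ otherwise. Condition~\eqref{eq:weighting} needs to be checked only on special diagonals. In row $i$, the total is $\chi_f(q_1)+\chi_f(q_2)+\chi_f(q_3)-1\ge0$. In any other row, the previous paragraph shows that the row or the column has the constant value $1$. Thus $\psi^f$ is a weighting. The same paragraph shows that its slack vanishes on every cell whose row and column are both open.

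For each outcome and each $f$, fix a nonnegative combination of terms equal to $S_{\psi^f}$. Let $\rho^f$ be the part contributed by the terms that are not spread. On the entries of $N$, put
\[
w^f(e,q,q')=\chi_f(q)-\rho^f(e,q,q').
\]
Then $w^f\in V$. In the window, the slack is $\chi_f(q)+2\chi_f(q')-1$ at special cells and $\chi_f(q)$ at the others. From $0\le\rho^f\le S_{\psi^f}$ we conclude that $|w^f|\le1$, and that
\begin{equation}\label{eq:special}
w^{q'}(e,q,q')=1\quad\text{and}\quad w^q(e,q,q')\le0\qquad\text{if $e$ is special}.
\end{equation}
At a cell that is not special, $w^f$ is exactly the contribution of the spread terms.

\medskip\noindent\textit{The function $w^f$ is rarely nonzero at a given cell.} Fix $e=(i,y,z)\in N$, and condition on the vector $\zeta=(\lambda_az+\theta_a)_{a\in[r]}$. Under this conditioning, the variables $\lambda_a,\mu_a$ remain uniform and independent. Call $\zeta$ \textit{near} if $\|\zeta_a\|\le3\delta$ for at least $3r/4$ indices. For large $p$,
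\begin{equation}\label{eq:near}
\Pr(\zeta\text{ is near})\le2^r(8\delta)^{3r/4}=2^{-47r/4}.
\end{equation}

Suppose that $\zeta$ is not near. Then $e$ is not special, and column $y$ is open. Let $u$ be a spread term with $e\in C(u)$, and let $s=|C(u)|$. If $C(u)$ lies in column $y$, then it has a cell with its row in $X_0$. The slack vanishes there, so $u$ is not used.

Otherwise, $C(u)$ lies in diagonal $z$. There are at least $r/8$ indices $a$ for which $\|\zeta_a\|>3\delta$ and at least $s/(32r)$ cells of $C(u)$ have their row in $X_a$. For such an index, if one of these cells has an open row, then \eqref{eq:sumzero} shows that its column is open too, and $u$ is not used. The events that these rows are open are pairwise independent, and each has probability at least $\delta$. By Chebyshev's inequality, none occurs with probability at most $32r/(\delta s)$. Different indices are independent, so $u$ is used with probability at most $\beta(u)$. Summing over $u$, for each $f$ we obtain
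\begin{equation}\label{eq:rare}
\Pr\big(w^f(e,\cdot,\cdot)\ne0\mid\zeta\big)\le\beta(e)\le2^{-24r}\qquad\text{if $\zeta$ is not near}.
\end{equation}

\medskip\noindent\textit{Averaging.} For $e\in N$ with diagonal $z_e$, define
\[
\phi_e=\prod_{a=1}^rg_\delta(\lambda_az_e+\theta_a),\qquad M^{e,f}=\E\big[(\phi_e-1)\,w^f\big].
\]
The space $V$ does not depend on the random choices, so $M^{e,f}\in V$. The variable $\phi_e$ is nonnegative, has mean $1$, and vanishes unless $e$ is special. Condition (a) follows from $|w^f|\le1$. By \eqref{eq:special}, \eqref{eq:near} and \eqref{eq:rare}, the difference in (b) is at least $1-2(2^{-47r/4}+2^{-24r})\ge1/2$.

To prove (c), fix $e\in N$ and real numbers $c_{e'}$, for $e'\in N\setminus\{e\}$, whose squares sum to $1$. Let $\Phi=\sum_{e'}c_{e'}(\phi_{e'}-1)$, and condition again on the vector $\zeta$ of $e$. With $g_{a,e'}=g_\delta(\zeta_a+\lambda_a(z_{e'}-z_e))$, we have $\phi_{e'}=\prod_ag_{a,e'}$ and
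\[
\Phi=\sum_{a=1}^r\Delta_a,\qquad\Delta_a=\sum_{e'}c_{e'}\,(g_{a,e'}-1)\prod_{a'<a}g_{a',e'}.
\]
The differences $z_{e'}-z_e$ are distinct and nonzero. Hence $g_{a,e'}$ has mean $1$ and second moment at most $1/\delta$. Also, $\Delta_a$ has mean zero given $\lambda_1,\dots,\lambda_{a-1}$, so the $\Delta_a$ are orthogonal. We apply Lemma~\ref{lem:dilation} to $\lambda_a$ and then average over $\lambda_1,\dots,\lambda_{a-1}$. This gives $\E[\Delta_a^2\mid\zeta]\le\delta^{-2}\delta^{-(a-1)}$, and therefore
\[
\E[\Phi^2\mid\zeta]^{1/2}\le(2\delta^{-r-1})^{1/2}\le2^{10r+11}.
\]
We now apply the Cauchy--Schwarz inequality separately for each value of $\zeta$. By \eqref{eq:near} and \eqref{eq:rare},
\begin{align*}
\sum_{e'}c_{e'}M^{e',f}(e,q,q')&=\E\big[\Phi\,w^f(e,q,q')\big]\\
&\le2^{10r+11}\,\E_\zeta\Big[\Pr\big(w^f(e,\cdot,\cdot)\ne0\mid\zeta\big)^{1/2}\Big]\\
&\le2^{10r+11}\big(2^{-47r/4}+2^{-12r}\big)\le2^{1-r}\le\frac1{400\ln Q}.
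\end{align*}
This holds for every unit vector $(c_{e'})$, which proves (c).
\end{proof}

\begin{corollary}\label{cor:general}
If $p$ is sufficiently large and $256\le Q\le\sqrt p$, then every flat $(p,Q)$-generating set has $\Omega(p^2\log Q/\log\log Q)$ terms.
\end{corollary}

\begin{proof}
We may assume that the number $t$ of terms is at most $p^2\ln Q$. Lemmas~\ref{lem:dimension} and~\ref{lem:vectors}, together with \eqref{eq:dimV}, give
\[
\frac{n\ln Q}{34}\le Q+\frac{21Brtn}{p^2}.
\]
Since $n\ge p/(16r)$ and $r=O(\log\log Q)$, we have $Q\le\sqrt p\le n\ln Q/68$ for large $p$. Hence $t\ge p^2\ln Q/(1428Br)$.
\end{proof}

We can now state our second result.

\begin{theorem}\label{thm:general}
Let $L,Q\ge2$ and $k=\min\{L,Q\}$. Every strong formulation has size
\[
\Omega\Big(LQ+L^2\,\frac{\log k}{\log\log 2k}\Big).
\]
\end{theorem}

\begin{proof}
By \eqref{eq:trivial}, it suffices to obtain the second summand for large $L$. Take the flat generating set of Corollary~\ref{cor:flat}. For $2\le Q'\le Q$, its restriction to the first $Q'$ colors is a flat $(p,Q')$-generating set. Indeed, a weighting with $Q'$ colors and values in $[-\mu,\mu]$ extends to $Q$ colors by giving the value $2\mu$ to the new ones.

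If $Q<256$, restrict to two colors and add the image of each term under their exchange. This at most doubles the number of terms, and Lemma~\ref{lem:symmetric} gives the required bound $\Omega(L^2)$. If $Q\ge256$, apply Corollary~\ref{cor:general} with $Q'=\min\{Q,\lfloor\sqrt p\rfloor\}$, for which $\log Q'=\Theta(\log k)$.
\end{proof}

\subsection{Comparing with an Upper Bound}

To assess the two theorems, we record an elementary construction. It rests on the familiar covering of a complete graph by logarithmically many complete bipartite graphs.

\begin{proposition}\label{prop:upper}
There is a formulation of size $O(LQ+L^2\log k)$ whose value is $\LP(d)$ for all positive integer vectors $d$.
\end{proposition}

\begin{proof}
A multiset satisfies the color condition exactly when it splits into pairs of differently colored items and at most one single item. In one direction, we cut an alternating order into consecutive pairs. In the other, no color can outnumber the rest by more than one.

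Encode the colors as distinct strings of $h=\lceil\log Q\rceil$ bits. For each length $l$, take a copy of the tree of their prefixes, with arcs directed toward the root and with $d_{l,q}$ units of flow entering at leaf $q$. Each node of depth $j\ge1$ whose last bit is $s$ also has an arc to a \textit{pool} $(l,j,s)$. For $l+l'\le L$ and $j\in[h]$, a variable counts the pairs formed by one unit from pool $(l,j,0)$ and one from pool $(l',j,1)$. These pairs must empty the pools exactly. The flow that reaches a root represents single items.

Add a network with a source, a sink and vertices $0,\dots,L$. It has arcs from the source to each of these vertices, from each of them to the sink, and from $i$ to $i'$ whenever $i<i'$. For $l\ge1$, the flow from the source to vertex $l$ must equal the number of single items of length $l$. The total flow on arcs with $i'-i=l$ must equal the number of pairs of total length $l$. We minimize the flow leaving the source.

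The two items of a pair differ in some bit of their colors. So a rational solution, once scaled to be integral, decomposes into patterns, one per unit of flow. Conversely, each pattern gives a solution with one unit of flow. The value is therefore $\LP(d)$. The size is $O(LQ+L^2\log Q)$. Finally, $\log Q\le2\log k$ if $Q\le L^2$, and $L^2\log Q=O(LQ)$ otherwise.
\end{proof}

Thus Theorem~\ref{thm:symmetric} is false without its symmetry assumption, and Theorem~\ref{thm:general} is tight up to a factor $O(\log\log 2k)$.

\section{Concluding Remarks}\label{sec:conclusion}

We have measured how far the size of the color-alternating arc flow model can be reduced while keeping its bound, for linear programs that accept all item types and have the demands only in the right-hand side. If colors are treated alike, only a constant factor can be gained. Otherwise, for $Q\le L$, the factor $Q$ can be replaced by $\log Q$, but not by anything of smaller order than $\log Q/\log\log 2Q$. These bounds do not apply to models built for one particular demand vector, or to integer programs whose relaxations are not strong.

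The factor $\log\log 2k$ between Theorem~\ref{thm:general} and Proposition~\ref{prop:upper} remains open. In our proof it comes from the $r$ intervals of Section~\ref{sec:window}, which make the error in condition (c) small enough. It would also be interesting to find the optimal size when only $m\ll LQ$ item types occur, a case in which $\caaf$ has $O(mL)$ arcs.

\end{document}
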